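# OPTIMAL COARSE GRID MATRICES FOR SYMMETRIC TWO-GRID METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let a symmetric positive definite (SPD) system, a smoother and a prolongation be given, with postsmoothing adjoint to presmoothing. We compute the infimum of the two-grid convergence factor over all SPD coarse grid matrices. When positive, it is attained by the Galerkin product of an explicitly filtered system matrix. For a symmetric convergent smoother, we deduce that if some coarse grid matrix gives the factor $\sigma<1$ with one smoothing step, then a suitable one gives at most $\sigma^{(\nu+1)/2}$ with $\nu$ steps. This exponential rate is sharp, whereas the Galerkin factor may stay arbitrarily close to $\sigma$. Under the weak approximation property with constant $K$, we find the exact worst-case asymptotics for polynomial smoothers. We also show that a factor $\varepsilon$ is reached with a polynomial smoother and a polynomial filter of degree $O(\sqrt K\log(1/\varepsilon))$. Under a multilevel weak approximation property, a related construction gives W-cycles with arbitrarily small convergence factor. The prolongations are never modified.

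**Key words.** multigrid, two-grid convergence, non-Galerkin coarse grid matrix, overcorrection, polynomial smoothing

**AMS subject classifications.** 65F10, 65N55

## 1. Introduction

Let $A\mathbf u=\mathbf b$ be an $n\times n$ SPD system. We write $\langle \mathbf u,\mathbf v\rangle=\mathbf u^TA\mathbf v$ for the energy inner product, $\|\cdot\|$ for its norm, and $X^*=A^{-1}X^TA$ for the adjoint. The two-grid schemes studied here have three stages:

- Presmoothing, with iteration matrix $G$. The standard case is $G=(I-RA)^\nu$, that is, $\nu$ steps with a smoother $R$.
- A coarse grid correction, built from an $n\times n_c$ prolongation $p$ of rank $n_c<n$ and an SPD coarse grid matrix $A_C$.
- Postsmoothing, with iteration matrix $G^*$.

The resulting iteration matrix
$$T(A_C)=G^*\,(I-p\,A_C^{-1}p^TA)\,G \tag{1.1}$$
is self-adjoint. Its spectral radius $\rho(T(A_C))$, the *convergence factor*, is therefore also its norm.

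Notay [14] proved that two-grid factors at most $\sigma<1/2$ on all levels give a W-cycle factor at most $\sigma/(1-\sigma)$, whatever the coarse grid matrices are. This makes $A_C$ a free parameter, and we ask for its best value. That is, with $A$, $G$ and $p$ fixed, we compare
$$\sigma_{\rm opt}=\inf_{A_C\ \rm SPD}\rho(T(A_C))\qquad\text{with}\qquad \sigma_{\rm Gal}=\rho(T(p^TAp)).$$

The Galerkin matrix $p^TAp$ minimizes the error right after the correction. It need not minimize the error that remains after postsmoothing. In section 2 we show that
$$\sigma_{\rm opt}=\max\bigl\{\|G^*G\mathbf v\| \;:\; \|\mathbf v\|=1,\ p^TAG\mathbf v=0\bigr\}. \tag{1.2}$$
If this number is positive, it is attained by
$$A_C=p^TA\;GG^*\,(GG^*+\sigma_{\rm opt}I)^{-1}\,p. \tag{1.3}$$
Thus the modes that the smoother already handles should be filtered out of $A$ before the Galerkin product is formed.

The gain can be large. For symmetric $R$ with $\rho(I-RA)<1$ and $G=(I-RA)^\nu$, we prove in section 3 that
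$$\sigma_{\rm opt}(\nu)\le\sigma_{\rm opt}(1)^{(\nu+1)/2}\le\sigma_{\rm Gal}(1)^{(\nu+1)/2}. \tag{1.4}$$
Hence every such method that converges uniformly with one smoothing step can be made exponentially accurate in $\nu$, with the same prolongation and a single coarse solve. This includes methods with piecewise constant prolongation, for which $\sigma_{\rm Gal}(\nu)$ does not in general tend to zero uniformly in the mesh size.

For comparison, the classical estimates decay like $1/\nu$ [9], or like $1/\nu^2$ with Chebyshev smoothing [13], and they need the strong approximation property. The value of $\sigma_{\rm Gal}$ is known exactly [8], and so is the best prolongation for a given smoother [4, 8]. These results keep the Galerkin matrix. Other coarse grid matrices are mostly analyzed as perturbations of it [7, 14, 18]. The upper bounds so obtained in [14] and [18, Thm. 3.2] are never below $\sigma_{\rm Gal}$.

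It is nevertheless known that particular non-Galerkin matrices can help. Examples are scalar overcorrection [1, 2], rediscretization for cell-centered schemes [3], and homogenized operators [6]. To our knowledge, the optimum over all coarse grid matrices has not been determined before. Finding it turns out to be a matrix completion problem of the type solved by Krein [12]; see also [5]. The completion principle behind section 2 is his. We give a direct proof, which also yields (1.3) and its positive definiteness.

The matrix (1.3) is in general dense. In section 4 we replace its rational filter by a polynomial and retain exponential decay. Section 5 applies polynomial filtering recursively to the W-cycle; there the degrees that we obtain depend algebraically on the target factor.

## 2. The best coarse grid matrix

Inequalities between self-adjoint iteration matrices refer to $\langle\cdot,\cdot\rangle$. Let
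$$Z=G^*G,\qquad W=G^*p,\qquad \mathcal N=\ker(p^TAG),\qquad \mathcal W=\ker(p^TA).$$
Since $W^TA=p^TAG$, the space $\mathcal N$ is the orthogonal complement of the range of $W$, and
$$T(A_C)=Z-WA_C^{-1}W^TA .$$
For $\mu>0$ put
$$A_\mu=W^TA\,(Z+\mu I)^{-1}W=p^TA\,GG^*(GG^*+\mu I)^{-1}p. \tag{2.1}$$
This matrix is symmetric positive semidefinite with kernel $\ker W$, so it is SPD if $G$ is nonsingular. If $\ker W\ne\{0\}$, we add to it the Euclidean orthogonal projector onto $\ker W$. The same convention applies to (1.3). In both cases $A_\mu$ is SPD and
$$WA_\mu^{-1}\,W^TA(Z+\mu I)^{-1}W=W. \tag{2.2}$$

We first show that $A_\mu$ is best for all eigenvalues at once, given a bound $\mu$ on the overcorrection.

**LEMMA 2.1.** *Let $\mu>0$ and $\lambda\ge0$.*

(a) *One has $T(A_\mu)\ge-\mu I$. If $A_C$ is SPD and $T(A_C)\ge-\mu I$, then $T(A_C)\ge T(A_\mu)$.*

(b) *One has $T(A_\mu)\le\lambda I$ if and only if*
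$$\langle (Z-\lambda I)\mathbf v,(Z+\mu I)\mathbf v\rangle\le0\qquad\text{for all }\mathbf v\in\mathcal N. \tag{2.3}$$

*Proof.* Let $M=Z+\mu I$. In the inner product $\langle M\cdot,\cdot\rangle$, the orthogonal complement of $\mathcal N$ is the range of $M^{-1}W$. Split an arbitrary vector accordingly, as $\mathbf u=\mathbf v+\mathbf x$ with $\mathbf v\in\mathcal N$.

For every $A_C$ one has $(T(A_C)+\mu I)\mathbf v=M\mathbf v$. Since $\langle M\mathbf v,\mathbf x\rangle=0$, this gives
$$\langle (T(A_C)+\mu I)\mathbf u,\mathbf u\rangle=\langle M\mathbf v,\mathbf v\rangle+\langle (T(A_C)+\mu I)\mathbf x,\mathbf x\rangle .$$
The last term is nonnegative if $T(A_C)\ge-\mu I$. By (2.2), $(T(A_\mu)+\mu I)\mathbf x=0$, so this term vanishes for $A_C=A_\mu$. This proves (a).

Next, $H=T(A_\mu)+\mu I$ is positive semidefinite. Hence $H\le(\lambda+\mu)I$ is equivalent to $H^2\le(\lambda+\mu)H$. Because $H\mathbf u=M\mathbf v$, the latter reads $\|M\mathbf v\|^2\le(\lambda+\mu)\langle M\mathbf v,\mathbf v\rangle$ on $\mathcal N$, which is (2.3). □

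**THEOREM 2.2.** *Let $G$ be any $n\times n$ matrix, $\mu>0$ and $\lambda\ge0$. There is an SPD matrix $A_C$ for which the spectrum of $T(A_C)$ lies in $[-\mu,\lambda]$ if and only if* (2.3) *holds, and then $A_\mu$ is such a matrix. In particular,* (1.2) *holds, and $\rho(T(A_\mu))\le\mu$ for every positive $\mu\ge\sigma_{\rm opt}$.*

*Proof.* The first statement follows from Lemma 2.1. For $\lambda=\mu$, condition (2.3) becomes $\|Z\mathbf v\|\le\mu\|\mathbf v\|$ on $\mathcal N$. □

An upper estimate of $\sigma_{\rm opt}$ is thus enough to use (2.1). When the cycle serves as a preconditioner, the theorem also tells which eigenvalue intervals $[1-\lambda,1+\mu]$ can be achieved.

**COROLLARY 2.3.** *Let $G$ be nonsingular and $Y=GG^*$. With maxima taken over the unit vectors $\mathbf w\in\mathcal W$,*
$$\sigma_{\rm Gal}=\max\,\langle Y\mathbf w,\mathbf w\rangle,\qquad \sigma_{\rm opt}^2=\max\frac{\langle Y\mathbf w,\mathbf w\rangle}{\langle Y^{-1}\mathbf w,\mathbf w\rangle}. \tag{2.4}$$
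*The Galerkin matrix is optimal if and only if $\mathcal W$ contains an eigenvector of $Y$ with eigenvalue $\sigma_{\rm Gal}$.*

*Proof.* The first formula is classical and holds for singular $G$ as well. Indeed, $T(p^TAp)=G^*\pi G$, where $\pi$ is the orthogonal projector onto $\mathcal W$, so that $\sigma_{\rm Gal}=\|G^*\pi\|^2$. The second formula is (1.2) with $\mathbf v$ proportional to $G^{-1}\mathbf w$.

By the Cauchy–Schwarz inequality, $\langle Y\mathbf w,\mathbf w\rangle\langle Y^{-1}\mathbf w,\mathbf w\rangle\ge1$, with equality exactly for eigenvectors. The quotient in (2.4) is therefore at most $\langle Y\mathbf w,\mathbf w\rangle^2\le\sigma_{\rm Gal}^2$, and the equality case follows. □

All our worst-case examples have order two. Take $0\le\omega<1$ and
$$A=I,\qquad R=\operatorname{diag}(t_1,t_2),\qquad p=(\sqrt{1-\omega},\,-\sqrt\omega)^T, \tag{2.5}$$
so that $\mathcal W$ is spanned by $(\sqrt\omega,\sqrt{1-\omega})^T$. If $G$ is diagonal and $G^2=\operatorname{diag}(z_1,z_2)$ is nonsingular, then
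$$\sigma_{\rm Gal}=\omega z_1+(1-\omega)z_2,\qquad \sigma_{\rm opt}^2=z_1z_2\,\frac{\omega z_1+(1-\omega)z_2}{\omega z_2+(1-\omega)z_1}. \tag{2.6}$$
For $\omega=1/2$, $\sigma_{\rm Gal}$ is the arithmetic mean of $z_1$ and $z_2$, and $\sigma_{\rm opt}$ is their geometric mean.

This case occurs in the Fourier analysis of the stencil $[-1\ \ 2\ \ {-1}]$ with pairwise aggregation and $R=I/4$. The modes $\theta$ and $\theta+\pi$ form a block with $\omega=1/2$, $z_1=\cos^{4\nu}(\theta/2)$ and $z_2=\sin^{4\nu}(\theta/2)$. Taking suprema over $\theta$ gives $\sigma_{\rm Gal}=1/2$ for all $\nu$, and $\sigma_{\rm opt}=4^{-\nu}$. Here the familiar choice $A_C=\frac12p^TAp$ attains the optimum, since its blocks have eigenvalues $\pm\sqrt{z_1z_2}$.

**Comparison with the scheme without postsmoothing.** For $(I-pA_C^{-1}p^TA)G$, the Galerkin matrix does minimize the energy norm, and the minimum is $\sigma_{\rm Gal}^{1/2}$. Adding postsmoothing squares this number, as discussed in [14]. If the coarse grid matrix is adapted as well, (2.6) shows that the further gain can be arbitrarily large.

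## 3. Influence of the number of smoothing steps

We use the following fact repeatedly. If $X$ is self-adjoint and $\|\mathbf v\|=1$, then $\langle\varphi(X)\mathbf v,\mathbf v\rangle$ is the mean of $\varphi$ for a probability distribution on the spectrum of $X$.

**THEOREM 3.1.** *Let $R$ be symmetric with $\rho(I-RA)<1$, and let $G=(I-RA)^\nu$ with $\nu\ge1$. Then* (1.4) *holds.*

*Further, fix $\sigma\in(0,1)$, and take suprema over all such $(A,R,p)$, of any order, with $\sigma_{\rm Gal}(1)\le\sigma$. Then $\sup\sigma_{\rm Gal}(\nu)=\sigma$ for every $\nu$, whereas*
$$\sup\sigma_{\rm opt}(\nu)=(1+o(1))\,\frac{\sigma^{(\nu+1)/2}}{\sqrt{e\,(1-\sigma)\,\nu}}\qquad(\nu\to\infty). \tag{3.1}$$

*Proof.* The matrix $S=I-RA$ is self-adjoint with $\|S\|<1$. Let $\mathbf v\in\mathcal N$ be a unit vector and put $m_k=\|S^k\mathbf v\|^2$.

The vector $S^{\nu-1}\mathbf v$ lies in $\ker(p^TAS)$. Formula (1.2) for one step, followed by Jensen's inequality, gives
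$$m_{\nu+1}\le\sigma_{\rm opt}(1)^2\,m_{\nu-1}\le\sigma_{\rm opt}(1)^2\,m_{\nu+1}^{(\nu-1)/(\nu+1)} .$$
Hence $\|Z\mathbf v\|^2=m_{2\nu}\le m_{\nu+1}\le\sigma_{\rm opt}(1)^{\nu+1}$, which proves (1.4).

Now assume $\sigma_{\rm Gal}(1)\le\sigma$. Since $S^\nu\mathbf v\in\mathcal W$, the first formula in (2.4) gives $m_{\nu+1}\le\sigma m_\nu$. Therefore
$$m_{2\nu}\le m_{2\nu}-\frac{m_{\nu+1}-\sigma m_\nu}{1-\sigma}\le\max_{0\le y\le1}\;y^\nu\Bigl[y^\nu-\frac{y-\sigma}{1-\sigma}\Bigr].$$
The bracket is convex and vanishes at $y=1$. For large $\nu$ it is negative at $y_1=\sigma(1+1/\nu)<1$, because $y_1^\nu\le e\sigma^\nu$. It is then nonpositive on $[y_1,1]$. On $[0,y_1]$ we bound the two terms separately. With $y_0=\sigma\nu/(\nu+1)$, the maximizer of $y^\nu(\sigma-y)$, we get
$$\sigma_{\rm opt}(\nu)^2\le e^2\sigma^{2\nu}+\frac{y_0^\nu(\sigma-y_0)}{1-\sigma}.$$

For the lower bounds, let $0<y<\sigma$. Use (2.5) with $(1-t_2)^2=y$, $\omega=(\sigma-y)/(1-y)$ and $t_1\to0$. Then $\sigma_{\rm Gal}(1)\le\sigma$. By (2.6), the limits of $\sigma_{\rm Gal}(\nu)$ and $\sigma_{\rm opt}(\nu)^2$ are at least $\omega$ and $\omega y^\nu$, respectively.

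The choice $y=y_0$ completes the proof of (3.1), since $y_0^\nu(\sigma-y_0)\sim\sigma^{\nu+1}/(e\nu)$. Letting $y\to0$ gives $\sup\sigma_{\rm Gal}(\nu)\ge\sigma$, and the reverse inequality follows from $\|S\|<1$. □

The proof of (1.4) also covers a nonsymmetric $R$ with $\|S\|\le1$, provided $R$ and $R^T$ alternate, as with forward and backward Gauss–Seidel sweeps. Then $G=SS^*S\cdots$ has $\nu$ factors, and one takes $m_k=\langle(X^*X)^k\mathbf v,\mathbf v\rangle$, where $X$ is the rightmost factor. The step from one power of $S$ to higher powers resembles an argument from sampling theory [15].

We turn to polynomial smoothers $G=q(RA)$ with $q(0)=1$. From now on we assume that $R$ is SPD and that, for some $K>1$,
$$\rho(RA)\le1,\qquad \langle RA\mathbf w,\mathbf w\rangle\ge\|\mathbf w\|^2/K\quad\text{for all }\mathbf w\in\mathcal W. \tag{3.2}$$
By duality, the second condition is the usual *weak approximation property*:
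$$\min_{\mathbf v}\,(\mathbf u-p\mathbf v)^TR^{-1}(\mathbf u-p\mathbf v)\le K\|\mathbf u\|^2\qquad\text{for all }\mathbf u .$$
Whatever $q$ is, $\sigma_{\rm Gal}$ is at least $1-1/K$ in the worst case. To see this, take (2.5) with $t_1\to0$, $t_2=1$ and $\omega=1-1/K$.

**THEOREM 3.2.** *Fix $K>1$ and let $\tanh\alpha=K^{-1/2}$. Let $\Psi_\nu=\inf_q\sup\sigma_{\rm opt}$, where $q$ has degree at most $\nu$ with $q(0)=1$, and the supremum is over all $(A,R,p)$ satisfying* (3.2)*. Then $\Psi_\nu\ge1/\cosh((2\nu+1)\alpha)$, and*
$$\Psi_\nu=(2+o(1))\Bigl(\frac{\sqrt K-1}{\sqrt K+1}\Bigr)^{\nu+1/2}\qquad(\nu\to\infty). \tag{3.3}$$

*Proof.* Put $D=\sinh((2\nu+1)\alpha)$ and note that $\sinh^2\alpha=1/(K-1)$. Define
$$q_*(t)=\frac{\sinh\alpha}{D}\,\frac{\sin((2\nu+1)\phi)}{\sin\phi},\qquad Kt-1=(K-1)\sin^2\phi .$$
This is a shifted Chebyshev polynomial of the fourth kind. It has degree $\nu$, satisfies $q_*(0)=1$, and has all its zeros in $(1/K,1)$. The function $\sqrt{Kt-1}\,q_*(t)$ alternates between its extreme values $\pm1/D$ at $\nu+1$ points of $(1/K,1]$.

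Every admissible $q$ satisfies $(Kt-1)q(t)^2\ge D^{-2}$ at one of these points. Otherwise $q_*-q$ would be a nonzero polynomial with $\nu$ zeros between them and one more at the origin. At such a point let $x=Kt-1$ and $z=q(t)^2$. Example (2.5) with $t_2=t$ and $\omega=x/(1+x)$ satisfies (3.2). As $t_1\to0$, (2.6) gives
$$\sigma_{\rm opt}^2\to\frac{z(x+z)}{1+xz}\ge\frac{xz}{1+xz}\ge\frac1{1+D^2}.$$
This is the lower bound.

For the upper bound take $q=q_*$. If $\mathbf v\in\mathcal N$, then $G\mathbf v\in\mathcal W$, so $\langle(KRA-I)G\mathbf v,G\mathbf v\rangle\ge0$. By (1.2),
$$\sigma_{\rm opt}^2\le\max_{0\le t\le1}\bigl[q_*(t)^4+(Kt-1)q_*(t)^2\bigr].$$
Let $\beta=q_*(1/K)=(2\nu+1)\sinh\alpha/D$, and let $\nu$ be so large that $\beta\le1/2$. On $[1/K,1]$ one has $|q_*|\le\beta$, so the bracket is at most $\beta^4+D^{-2}$.

On $[0,1/K]$ the polynomial $q_*$ is positive and convex. With $s=1-Kt$, it is therefore at most $\beta+(1-\beta)s$. The convex function $(\beta+(1-\beta)s)^2-s$ vanishes at $s=1$ and at $s_1=\beta^2/(1-\beta)^2$. Hence the bracket, which equals $q_*^2(q_*^2-s)$, is nonpositive for $s\ge s_1$ and at most $s_1^2\le16\beta^4$ for $s\le s_1$.

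Thus $\Psi_\nu^2\le D^{-2}+16\beta^4=(1+o(1))D^{-2}$. Since $e^{-2\alpha}=(\sqrt K-1)/(\sqrt K+1)$, (3.3) follows. □

**Comparison with scalar overcorrection.** In general, no choice $A_C=\gamma^{-1}p^TAp$ makes the factor decay with $\nu$. In example (2.5), the first diagonal entry of $T$ is then $z_1(1-\gamma(1-\omega))$. Take the direct sum of two such examples with $t_1\to0$ and $t_2=1$, one with $\omega=0$ and one with $\omega=\sigma$. It satisfies $\sigma_{\rm Gal}(1)\le\sigma$. For every $\nu$ and $\gamma$, its limiting factor is at least
$$\max\bigl(|1-\gamma|,\,|1-\gamma(1-\sigma)|\bigr)\ge\sigma/(2-\sigma).$$

## 4. Polynomially filtered coarse grid matrices

We now consider
$$G=q(RA),\qquad A_C=p^TA\,f(RA)\,p, \tag{4.1}$$
with polynomials $q$ and $f$. If $R$ is diagonal, two coarse unknowns are coupled in $A_C$ only when the supports of their columns in $p$ are within distance $\deg f+1$ in the graph of $A$.

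**LEMMA 4.1.** *Assume* (3.2)*. Let $0\le\delta<1/K$ and $c,\eta>0$. Suppose that, on $[0,1]$,*
$$0<f\le1,\qquad |q|\le c\,f,\qquad (t-\delta)f(t)\le\eta .$$
*Then $A_C$ in* (4.1) *is SPD and*
$$-\Bigl(\max_{[0,1]}\frac{q^2(1-f)}{f}\Bigr)I\;\le\;T(A_C)\;\le\;\frac{c^2\eta}{1/K-\delta}\,I .$$

*Proof.* The matrix $F=f(RA)$ is self-adjoint, positive definite, and commutes with $G$. In particular, $A_C$ is SPD. Given $\mathbf u$, put
$$\mathbf x=(F^{-1}-pA_C^{-1}p^TA)G\mathbf u,\qquad \mathbf w=F\mathbf x,\qquad \xi=\langle\mathbf x,G\mathbf u\rangle .$$
Then
$$\langle T(A_C)\mathbf u,\mathbf u\rangle=\xi-\langle G^2(F^{-1}-I)\mathbf u,\mathbf u\rangle .$$

The definition of $A_C$ gives $p^TA\mathbf w=0$, that is, $\mathbf w\in\mathcal W$. Since $\mathbf x-F^{-1}G\mathbf u$ lies in the range of $p$,
$$\xi=\langle\mathbf w,F^{-1}G\mathbf u\rangle=\langle\mathbf w,\mathbf x\rangle=\langle F^{-1}\mathbf w,\mathbf w\rangle\ge0 .$$
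This yields the lower bound. It also shows that $\xi\le c\|\mathbf w\|\,\|\mathbf u\|$ and that
$$\eta\,\xi\ge\langle(RA-\delta I)\mathbf w,\mathbf w\rangle\ge(1/K-\delta)\|\mathbf w\|^2 .$$
Eliminating $\|\mathbf w\|$ and using $F^{-1}\ge I$ gives the upper bound. □

Our filters are built from one family of polynomials. For $a>1$ let $N=\lceil\sqrt a\,\rceil$, let $C_N$ be the Chebyshev polynomial of the first kind, and put
$$h_a(t)=\frac1{1+at}\Bigl(1+\frac{1-C_N(1-2t)}{C_N(1+2/a)-1}\Bigr).$$
The second factor vanishes at $t=-1/a$. Hence $h_a$ is a polynomial of degree $N-1<\sqrt a$, with $h_a(0)=1$. One has $C_N(1+2/a)-1>2N^2/a$, and $0\le1-C_N(1-2t)\le\min(2,2N^2t)$ on $[0,1]$. Therefore
$$\frac1{1+at}\le h_a(t)\le\min\Bigl(1,\frac2{1+at}\Bigr)\qquad(0\le t\le1), \tag{4.2}$$
and $h_a(t)<1$ for $0<t\le1$.

To control the negative eigenvalues in Lemma 4.1, $f$ must be very close to $1$ wherever $q$ is not small. We achieve this by composing $h_a$ with the maximally flat polynomial of filter design [10].

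**THEOREM 4.2.** *Assume* (3.2)*. Let $k\ge1$ be an integer, $h=h_{32K}$, and*
$$q=h^k,\qquad f=\sum_{j=k}^{2k-1}\binom{2k-1}{j}h^j(1-h)^{2k-1-j}.$$
*Then $\deg q<6k\sqrt K$ and $\deg f<12k\sqrt K$, and the scheme* (4.1) *has convergence factor at most $2^{-k}$.*

*Proof.* The degree bounds follow from $\sqrt{32}<6$. The value of $f$ is the probability of at least $k$ successes in $2k-1$ independent trials with success probability $h$. The binomial coefficients in $f$ sum to $4^{k-1}$. Hence
$$0<h^k\le f\le\min(1,4^{k-1}h^k),$$
and Lemma 4.1 applies with $c=1$.

Take $\delta=1/(2K)$. For $t\ge\delta$, (4.2) gives $h\le1/8$ and $th\le1/(16K)$. Thus
$$(t-\delta)f\le th\,(4h)^{k-1}\le\frac{2^{1-k}}{16K}=:\eta,$$
and the upper bound in the lemma equals $2^{-k-2}$.

It remains to bound $q^2(1-f)/f$. Where $h\le1/2$, it is at most $h^k\le2^{-k}$. Where $h\ge1/2$, one has $f\ge1/2$ and $1-f\le4^{k-1}h^{k-1}(1-h)^k$. There
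$$\frac{q^2(1-f)}f\le\frac{(4h^3(1-h))^k}{2h}\le\Bigl(\frac{27}{64}\Bigr)^k<2^{-k}.\qquad\square$$

For $K\ge4$, the order of both degrees is optimal. Suppose that polynomials $q$ and $f$, with $q(0)=1$, give a factor at most $\varepsilon$ for all problems satisfying (3.2), with $\varepsilon$ small. By the lower bound in Theorem 3.2, $\deg q$ is at least of order $\sqrt K\log(1/\varepsilon)$.

As for $f$, use (2.5) with $t_1\to0$ and $t_2=t\in[2/K,1]$. The first diagonal entry of $T$ tends to $1-1/f(0)$ for $\omega=0$, and to $1-1/(f(0)+f(t))$ for $\omega=1/2$. This forces $|f|\le2\varepsilon f(0)/(1-\varepsilon)$ on $[2/K,1]$. By the extremal property of Chebyshev polynomials, $\deg f$ is then also at least of order $\sqrt K\log(1/\varepsilon)$.

**Comparison with smoothed aggregation.** The established way to get more out of the weak approximation property is to improve the prolongation [11, 16, 17]. If $f=s^2$, the matrix $A_C$ in (4.1) is the Galerkin matrix for the smoothed prolongation $s(RA)p$. Lemma 4.1 amounts to a comparison with a Galerkin scheme of that kind. The price of keeping $p$ is the term $q^2(1-f)/f$, which a flat filter makes exponentially small.

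## 5. Multigrid cycles

For recursive use, the filtered matrix must inherit the weak approximation property. The filter of Theorem 4.2 may leave some coarse vectors with exponentially small energy. We therefore use the milder filter $h_a$, which is bounded below by (4.2).

Number the levels from $0$ (coarsest) to $L$ (finest), with $A_L=A$. In this section $|\cdot|$ is the Euclidean norm, and symmetric matrices are ordered in the usual way. Let the prolongations $p_\ell$, from level $\ell-1$ to level $\ell$, have orthonormal columns, as in normalized plain aggregation. Put $P_\ell=p_L\cdots p_{\ell+1}$ and $P_L=I$. Following [17], we assume that, for some $c_0\ge1$ and $\tau>1$,
$$A\le I,\qquad |\mathbf u-P_\ell P_\ell^T\mathbf u|^2\le c_0\,\tau^{2(L-\ell)}\,\mathbf u^TA\mathbf u\quad\text{for all }\mathbf u\text{ and }\ell<L. \tag{5.1}$$

Given $\varepsilon$, set $\Lambda_L=1$ and $\Lambda_\ell=\varepsilon\,\tau^{-2(L-\ell)}/(4c_0)$ for $\ell<L$. For $\ell=L,\dots,1$ let $a_\ell=2\Lambda_\ell/\Lambda_{\ell-1}$ and
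$$A_{\ell-1}=p_\ell^TA_\ell\,h_{a_\ell}(A_\ell/\Lambda_\ell)\,p_\ell,\qquad G_\ell=h_{a_\ell/\varepsilon}(A_\ell/\Lambda_\ell). \tag{5.2}$$
The degrees of these polynomials are bounded independently of $\ell$ and $L$.

**THEOREM 5.1.** *Let $0<\varepsilon\le1/3$, and assume* (5.1) *with $\tau^2\ge16/\varepsilon$. Then the W-cycle defined by* (5.2)*, with an exact solve on level $0$, has convergence factor at most $\varepsilon/(1-\varepsilon)$ for every $L$.*

The condition on $\tau$ can always be met, since (5.1) remains true when $\tau$ is increased.

*Proof.* By (4.2), $h_a>0$ and $t\,h_a(t)\le2/a$. By induction, each $A_\ell$ is SPD and $A_\ell\le\Lambda_\ell I$. Also by (4.2), $1/(t\,h_a(t))\le1/t+a$. Since $(p_\ell^TXp_\ell)^{-1}\le p_\ell^TX^{-1}p_\ell$ for SPD $X$, we obtain
$$A_{\ell-1}^{-1}\le p_\ell^TA_\ell^{-1}p_\ell+\frac2{\Lambda_{\ell-1}}I .$$
Iterating and summing a geometric series gives
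$$A_\ell^{-1}\le P_\ell^TA^{-1}P_\ell+\frac4{\Lambda_\ell}I. \tag{5.3}$$

Let $p_\ell^T\mathbf r=0$, and put $\mathbf z=P_\ell\mathbf r$ and $\mathbf u=A^{-1}\mathbf z$. Then $P_{\ell-1}^T\mathbf z=0$, so
$$\mathbf u^TA\mathbf u=\mathbf z^TA^{-1}\mathbf z=\mathbf z^T(\mathbf u-P_{\ell-1}P_{\ell-1}^T\mathbf u).$$
By (5.1) and the Cauchy–Schwarz inequality, $\mathbf z^TA^{-1}\mathbf z\le\varepsilon|\mathbf r|^2/(4\Lambda_{\ell-1})$. Together with (5.3), this gives
$$\mathbf r^TA_\ell^{-1}\mathbf r\le K_\ell\,|\mathbf r|^2/\Lambda_\ell,\qquad K_\ell=\varepsilon a_\ell/8+4 .$$
Writing $\mathbf r=A_\ell\mathbf w$, we see that (3.2) holds on level $\ell$ with $R=I/\Lambda_\ell$ and $K=K_\ell$.

Apply Lemma 4.1 with $a=a_\ell$, $f=h_a$, $q=h_{a/\varepsilon}$, $\delta=0$ and $\eta=2/a$. By (4.2),
$$\frac qf\le(1+at)\min\Bigl(1,\frac2{1+at/\varepsilon}\Bigr)\le1+\varepsilon,\qquad \frac{q^2(1-f)}f\le\frac{4at}{(1+at/\varepsilon)^2}\le\varepsilon .$$
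Since $a\ge2\tau^2\ge32/\varepsilon$, the upper bound of the lemma is
$$(1+\varepsilon)^2\Bigl(\frac\varepsilon4+\frac8a\Bigr)\le\frac{16}9\cdot\frac\varepsilon2<\varepsilon .$$

Hence every two-grid factor is at most $\varepsilon<1/2$. Moreover, each $A_\ell$ is SPD, and each $G_\ell$ is self-adjoint with $\rho(G_\ell)<1$. Under these conditions, [14, Thm. 3.1] bounds the W-cycle factor by $\varepsilon/(1-\varepsilon)$. □

As an example, let $A\le I$ be an SPD matrix with a bounded stencil on a $d$-dimensional cubic grid of side $\tau^L$, where $\tau\ge4/\sqrt\varepsilon$ is an integer. Suppose that $A$ dominates a fixed positive multiple of the graph Laplacian of the grid. This covers the standard finite difference schemes for diffusion with bounded, uniformly positive coefficients, with no smoothness assumption. Aggregate cubes of side $\tau$ on every level. Then (5.1) follows from the discrete Poincaré inequality.

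Below the finest level, the polynomial $t\,h_{a_\ell}(t)$ has degree $\lceil\sqrt2\,\tau\rceil\le2\tau$. The stencil radius therefore at most doubles at each further coarsening, and $A_\ell$ has $O(n(2/\tau)^{d(L-\ell)})$ nonzero entries. Level $\ell$ is visited at most $2^{L-\ell}$ times, and $\tau\ge7$. For fixed $\varepsilon$ and $\tau$, one cycle thus costs $O(n)$ operations, with piecewise constant transfers on all levels.

Whether the logarithmic degrees of Theorem 4.2 can be retained on all levels of a sparse hierarchy is left open.
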